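\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\MA}{\mathsf{MA}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Tight Inapproximability of Adaptive Influence Maximization\\
in the Linear Threshold and Triggering Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the approximability of adaptive influence maximization with full-adoption feedback in the linear threshold and triggering models. The greedy policy has a constant approximation ratio in the independent cascade model, and in the triggering model on bipartite graphs. We show that on general graphs no efficient policy comes close to such a guarantee. For every $\epsilon>0$, the optimal value is $\PSPACE$-hard to approximate within a factor of $n^{1/2-\epsilon}$, where $n$ is the number of vertices. This holds even for the linear threshold model on acyclic graphs with unit vertex weights. The exponent is optimal: with $k$ seeds, the greedy policy achieves the ratio $1-\exp(-\sqrt{k/n})$ in every triggering model. The two standard diffusion models, which share a $(1-1/e)$-approximation in the non-adaptive setting, are thus separated by a polynomial factor in the adaptive setting.
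\end{abstract}

\section{Introduction}\label{sec:intro}
In sequential decision making, each action yields both a reward and an observation that can guide later actions. Optimal policies are usually too expensive to compute, and the common substitute is the greedy policy, which maximizes the immediate expected gain. A basic task for theory is to identify the problems on which this policy, or any efficient policy, is close to optimal.

\emph{Adaptive influence maximization} is a central test case. We select $k$ seed vertices of a network one at a time, and we watch the cascade of each seed before selecting the next. The two standard diffusion models are the independent cascade model and the linear threshold model, both special cases of the \emph{triggering model} \citep{KKT03}. Without adaptivity, the greedy algorithm is a $(1-1/e)$-approximation in every triggering model. With adaptivity, \citet{GK11} obtained the same ratio for independent cascades by means of \emph{adaptive submodularity}. The linear threshold model lacks this property.

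\citet{FS19} introduced the \emph{adaptive submodularity ratio} to treat such problems. They used it to prove a constant ratio for the greedy policy in the triggering model on bipartite graphs. They also showed that their parameter can tend to zero for linear thresholds on general graphs. That example rules out one method of analysis, but it leaves the underlying question open: does the greedy policy, or some other efficient policy, achieve a constant ratio on general graphs? We answer in the negative, assuming $\BPP\neq\PSPACE$, and we find the best possible ratio up to a factor of $n^{\epsilon}$.

\begin{table}[t]
\centering
\caption{Approximation ratios for influence maximization with $n$ vertices and $k$ seeds. Adaptive problems use full-adoption feedback. Earlier results are marked $*$ \citep{KKT03,Feige98}, $\dagger$ \citep{GK11}, and $\ddagger$ \citep{FS19}.}
\label{tab:results}
\vskip 0.1in
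\begin{tabular}{lcc}
\toprule
Problem & Greedy & Hard to achieve\\
\midrule
Non-adaptive, triggering & $1-1/e$\,$^{*}$ & $1-1/e+\epsilon$\,$^{*}$\\
Adaptive, independent cascade & $1-1/e$\,$^{\dagger}$ & $1-1/e+\epsilon$\,$^{*}$\\
Adaptive, triggering, bipartite & $1-\exp(-\frac{k+1}{2k})$\,$^{\ddagger}$ & $1-1/e+\epsilon$\,$^{*}$\\
\midrule
Adaptive, linear threshold & $1-\exp(-\sqrt{k/n})$ & $n^{-1/2+\epsilon}$\\
Adaptive, triggering & $1-\exp(-\sqrt{k/n})$ & $n^{-1/2+\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Contribution.}
Table~\ref{tab:results} places the following results next to the known ones.
\begin{itemize}
\item Our main result is that, in the linear threshold model on acyclic graphs, it is $\PSPACE$-hard to decide whether an optimal policy activates at least $n^{1-\epsilon}$ or at most $n^{1/2+\epsilon}$ vertices in expectation (Theorem~\ref{thm:main}). Every vertex has unit weight and may be selected. To our knowledge, no super-constant hardness was known for any triggering model.
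\item It follows that no polynomial-time policy has ratio $n^{-1/2+\epsilon}$ unless $\BPP=\PSPACE$. Unlimited time for designing the policy does not help: unless $\MA=\PSPACE$, such policies do not even have circuits of polynomial size (Corollary~\ref{cor:policies}).
\item We show that the greedy policy has ratio $1-\exp(-\sqrt{k/n})$ in every triggering model on every graph (Theorem~\ref{thm:greedy}). Hence the exponent $1/2$ is tight, and the greedy policy attains it.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:greedy} gives the guarantee for the greedy policy. Section~\ref{sec:toll} introduces an exploration game that serves as the source of hardness. Section~\ref{sec:hard} embeds this game in a linear threshold network and derives the main theorem. Section~\ref{sec:related} discusses earlier work. Proofs that are deferred or sketched in the main text appear in full in the appendices.

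\section{Preliminaries}\label{sec:pre}
\paragraph{Diffusion Models.}
Let $G$ be a directed graph on a set $V$ of $n$ vertices. In the triggering model, every vertex $w$ independently draws a set $\Phi(w)$ of in-neighbors from a known distribution. The edge $(v,w)$ is \emph{live} if $v\in\Phi(w)$. A seed set $S\subseteq V$ activates all vertices reachable from $S$ along live edges, including $S$ itself, and $f(S,\Phi)$ denotes their number.

The linear threshold model is the case $|\Phi(w)|\le 1$. It is specified by rational edge weights $b(v,w)=\Pr(\Phi(w)=\{v\})$, and it is equivalent to the description by uniformly random thresholds \citep{KKT03}. In this case we call the element of $\Phi(w)$, if there is one, the \emph{parent} of $w$.

\paragraph{Adaptive Policies.}
A policy selects at most $k\le n$ seeds in sequence. Under \emph{full-adoption feedback} \citep{GK11}, it observes after each selection the states of all edges that leave active vertices. We write $\favg(\pi)$ for the expected number of vertices activated by $\pi$, and $\OPT=\max_\pi\favg(\pi)$. A policy has \emph{ratio} $\alpha$ if $\favg(\pi)\ge\alpha\,\OPT$. Given the observations $\psi$, the expected number of vertices newly activated by selecting $v$ is denoted by $\Delta(v|\psi)$.

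\paragraph{Posterior Distribution.}
A set $A\subseteq V$ is \emph{closed} if no live edge leads from $A$ to $V\setminus A$. We use the following standard fact throughout.

\begin{lem}\label{lem:posterior}
Suppose that a procedure grows a set $A$ and inspects only edges whose tails lie in the current set. Consider a moment at which all such edges have been inspected and $A$ is closed. Given the history, the sets $\Phi(w)$, $w\notin A$, are independent, and each follows its prior conditioned on $\Phi(w)\cap A=\emptyset$.
\end{lem}
\begin{proof}
Fix the internal randomness of the procedure. A given history then occurs if and only if $\Phi(w)\cap A$ has a prescribed value for every $w$. This is a product event.
\end{proof}

\section{Adaptive Greedy Algorithm}\label{sec:greedy}
The greedy policy selects, $k$ times, a vertex that maximizes $\Delta(v|\psi)$. Our guarantee for it holds even against a competitor that knows $\Phi$ in advance.

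\begin{thm}\label{thm:greedy}
In every triggering model, the greedy policy $\pi$ satisfies
\[
\favg(\pi)\ \ge\ \Bigl(1-e^{-\sqrt{k/n}}\Bigr)\,\E\Bigl[\max_{|S|\le k}f(S,\Phi)\Bigr]\ \ge\ \Bigl(1-\frac1e\Bigr)\sqrt{\frac kn}\ \OPT .
\]
\end{thm}
The proof, in Appendix~\ref{app:greedy}, counts pairs of vertices that have a common ancestor. In the linear threshold model the posterior is easy to sample, and the gain of an inactive vertex lies in $[1,n]$. Estimating the gains by sampling therefore gives a randomized polynomial-time policy with ratio $\Omega(\sqrt{k/n})$.

\section{Toll Circuits}\label{sec:toll}
A policy may place a seed anywhere, so it can bypass the gadgets of a naive reduction. We first prove hardness for a game in which bypassing is forbidden by the rules. In Section~\ref{sec:hard} we build a network that enforces these rules.

\begin{defn}[Toll circuit]
A \emph{toll circuit} $H$ is an acyclic circuit with one \emph{source} gate, which has no input, and a designated \emph{sink} gate. Every gate other than the source is a \emph{toll} with one input, a \emph{coin} with one input and a rational bias $q\in(0,1]$, or a \emph{merge} with two distinct inputs.

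Initially only the source is \emph{reached}. In each move, the player tries a gate that has a reached input and has not been tried before. A toll costs $1$ and becomes reached. A merge costs nothing and becomes reached. A coin costs nothing and becomes reached with probability $q$, independently of the past. The player sees all outcomes. We write $\val(H,b)$ for the maximum probability of reaching the sink at total cost at most $b$.
\end{defn}

Private randomness does not increase $\val(H,b)$. We need a gap in the cost and in the probability at the same time.

\begin{thm}\label{thm:toll}
Fix positive integers $g$ and $N_0$. Consider inputs that consist of integers $N\ge N_0$ and $1\le a\le N$ in unary, and a toll circuit $H$ with at most $N$ gates whose biases are at least $1/N$. It is $\PSPACE$-hard to distinguish between
\[
\val(H,a)\ge 1-N^{-g}\qquad\text{and}\qquad \val(H,ga)\le N^{-g}.
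\]
\end{thm}
Appendix~\ref{app:toll} derives this from the hardness of stochastic satisfiability \citep{CFLS97}.

\section{Hardness of Adaptive Influence Maximization}\label{sec:hard}
We now state the main result.

\begin{thm}\label{thm:main}
For every fixed $\epsilon\in(0,1/4)$, the following problem is $\PSPACE$-hard. Given a linear threshold model on an acyclic graph with $n$ vertices and a budget $k\le n^{\epsilon}$, distinguish between
\[
\OPT\ge n^{1-\epsilon}\qquad\text{and}\qquad \OPT\le n^{1/2+\epsilon}.
\]
\end{thm}

\begin{cor}\label{cor:policies}
Fix $\epsilon\in(0,1/2)$ and consider the linear threshold model on acyclic graphs.
\begin{enumerate}
\item[(i)] If a randomized polynomial-time policy has ratio $n^{-1/2+\epsilon}$ on all instances, then $\BPP=\PSPACE$.
\item[(ii)] If every instance has a policy with ratio $n^{-1/2+\epsilon}$ that is computed by a Boolean circuit of polynomial size, then $\MA=\PSPACE$.
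\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon/3$. In the first case the assumed policy has value at least $n^{1/2+2\epsilon/3}$. In the second case every policy has value at most $n^{1/2+\epsilon/3}$. Since $0\le f\le n$, polynomially many simulations separate the two cases with high probability, which proves (i). For (ii), the prover sends the circuit and the verifier simulates it.
\end{proof}

\begin{rem}
By Lemma~\ref{lem:posterior}, some optimal policy depends only on the active set and the remaining budget. The results thus remain valid if only the active set is observed.
\end{rem}

\subsection{Construction of the Network}\label{sec:construction}
Fix an integer $J\ge2$ and put $g=65J$. Let $(H,N,a)$ be an input of Theorem~\ref{thm:toll}, where $N$ is sufficiently large in terms of $J$. Set
\[
\xi=N^{-2},\qquad k=4JaN^2,\qquad m_j=N^j,\qquad \mu_j=\frac1{N^4m_j}\quad(j=1,\dots,J).
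\]
We connect $J$ circuits in series, identifying the sink of each with the source of the next. The first $J-1$ are copies of $H$, and the last consists of a single coin of bias $1$. The first source is represented by one vertex, the \emph{root}, which we regard as the output layer of that gate.

Each toll, coin, or merge of the $j$-th circuit is represented by a \emph{channel}, and these channels form \emph{phase} $j$. Write $m=m_j$ and $\mu=\mu_j$. A channel consists of layers $L_1,\dots,L_T$ of $m$ vertices each, and $L_T$ is its \emph{output layer}. Let $L_0$ be the output layer of the first input of the gate. For a merge, let $L_*$ be the output layer of the second input.

Each vertex of $L_i$, $i\ge1$, draws a uniformly random \emph{tentative parent} in $L_{i-1}$. Independently, it is \emph{cut} with the probability given in Table~\ref{tab:channels}. The parent of an uncut vertex is its tentative parent, and the parent of a cut vertex is given in the table. All vertices make their choices independently, so this is a linear threshold model on an acyclic graph.

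\begin{table}[t]
\centering
\caption{The channels of a phase with parameters $m$ and $\mu$.}
\label{tab:channels}
\vskip 0.1in
\begin{tabular}{llll}
\toprule
Gate & Length $T$ & Cut probability & Parent of a cut vertex\\
\midrule
Toll & $N^2/\mu$ & $\mu$ & none\\
Merge & $N/\mu$ & $\mu$ & uniform in $L_*$\\
Coin of bias $q$ & $Nm+1$ & $1-(1-4\xi)q$ in $L_1$, otherwise $0$ & none\\
\bottomrule
\end{tabular}
\end{table}

Phase $j$ has $n_j\le N\cdot N^6m_j\cdot m_j=N^{2j+7}$ vertices, and phase $J$ has more than $N^{2J+1}$. Hence the construction takes polynomial time, and
\begin{equation}\label{eq:size}
N^{2J}\le n\le N^{2J+8},\qquad k\le 4JN^3\le N^4 .
\end{equation}

The idea is as follows. If we follow tentative parents backward from a whole layer, the lines coalesce within about $m$ steps. Long-range influence therefore travels along a single line, whose position in each layer is unknown. A seed placed without information hits this line with probability about $1/m$. Influence that arrives from $L_0$, however, stops at the first cut vertex of the line, and the feedback reveals that vertex. One more seed restarts the cascade. A channel can thus be crossed with about $\mu T$ seeds, but only from its entrance.

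Up to fixed powers of $N$, a phase contains $m^2$ vertices and a guess succeeds with probability $1/m$. This is the origin of the exponent $1/2$. The widths grow geometrically so that a policy that gets stuck early collects little.

\subsection{Bounds of the Optimal Value}
\begin{prop}\label{prop:yes}
If $\val(H,a)\ge1-N^{-g}$, then $\OPT\ge N^{2J}$.
\end{prop}
\begin{proof}[Proof sketch]
The policy seeds the root and plays an optimal strategy on each copy of $H$. It keeps the output layer of every reached gate fully active, at a cost of at most $2N^2$ seeds per toll and $2N$ per merge. With probability $1-o(1)$ it arrives at phase $J$. See Appendix~\ref{app:yes}.
\end{proof}

\begin{prop}\label{prop:no}
If $\val(H,ga)\le N^{-g}$, then $\OPT\le N^{J+22}$.
\end{prop}
\begin{proof}[Proof sketch]
For each $j$, we extract from an arbitrary policy a play of the circuit in phase $j-1$. A seed placed in a layer that this play has already touched advances one toll by $O(1/\mu)$ layers on average, so the play is unlikely to afford the sink. Any other seed lies in a layer where the posterior is symmetric among many vertices. A maximal inequality shows that such seeds are unlikely to disturb any layer, even when their effects accumulate. See Appendix~\ref{app:no}.
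\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $J\ge 11/\epsilon$. By \eqref{eq:size}, we have $N^{2J}\ge n^{1-4/J}$, $N^{J+22}\le n^{1/2+11/J}$, and $k\le n^{2/J}$. The claim follows from Theorem~\ref{thm:toll} and Propositions~\ref{prop:yes} and~\ref{prop:no}.
\end{proof}

\section{Related Work}\label{sec:related}
\paragraph{Comparison with \citet{FS19}.}
They proved that the adaptive submodularity ratio is at least $(k+1)/2k$ for bipartite triggering models, and that it can be arbitrarily small on general graphs. Corollary~\ref{cor:policies} shows that the obstacle lies in the problem itself. Unless $\BPP=\PSPACE$, no other parameter and no other efficient algorithm can extend their constant guarantee to all acyclic graphs.

\paragraph{Comparison with \citet{CPST19}.}
They showed that the adaptive greedy policy obtains $1-1/e$ of the \emph{non-adaptive} optimum in every triggering model. They also showed that the adaptivity gap, which compares the adaptive and non-adaptive optima, is unbounded for general triggering models. A large gap limits only non-adaptive policies, whereas Corollary~\ref{cor:policies} applies to all efficient adaptive ones.

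\paragraph{Influence Maximization.}
The non-adaptive linear threshold problem is APX-hard \citep{ST19}. Hardness within $n^{1-\epsilon}$ is known for diffusion models whose influence function is not submodular \citep{KKT03}. In our instances $f(\cdot,\Phi)$ is a coverage function for every $\Phi$, so the polynomial hardness is caused by adaptivity. For independent cascades, \citet{PC19} obtained a constant ratio under myopic feedback. Adaptivity gaps of that model under full-adoption feedback were studied by \citet{CP19}, \citet{DPV20}, and \citet{AH26}.

\paragraph{Games against Nature.}
Stochastic satisfiability is due to \citet{Pap85}, and its inapproximability to \citet{CFLS97}. \citet{PPSW21} used the latter to show that the optimal online policy for stochastic matching is $\PSPACE$-hard to approximate within some constant. Toll circuits resemble the Canadian traveller problem \citep{PY91,FSBW13}, except that the player can continue from any reached gate at no cost. Amplifying a gap by substituting an instance into itself is a classical device; see, e.g., \citet{KMR97}.

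\paragraph{Probabilistic Tools.}
A channel is a Wright--Fisher population with mutation, and Lemma~\ref{lem:coal} records standard facts about its genealogy \citep{Kingman82}. The pair count behind Theorem~\ref{thm:greedy} adapts the tree-graph bound of \citet{AN84}, using the van den Berg--Kesten--Reimer inequality \citep{BK85,Reimer00}.

\clearpage
\appendix
\begin{center}{\Large\bf Appendices}\end{center}

\section{Proof for the Adaptive Greedy Algorithm}\label{app:greedy}
Two events in a finite product probability space \emph{occur disjointly} at an outcome if there are two disjoint sets of coordinates whose values at that outcome force the first and the second event, respectively. The van den Berg--Kesten--Reimer inequality \citep{Reimer00} states that the probability of disjoint occurrence is at most the product of the probabilities of the two events.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
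Condition on the observations $\psi$ after $i<k$ steps. Let $A_i$ be the active set, let $U=V\setminus A_i$, and let $\sigma=\max_v\Delta(v|\psi)$. For $v\in U$, let $R(v)$ be the set of vertices reachable from $v$ along live edges inside $U$. Since $A_i$ is closed, $\Delta(v|\psi)=\E[\,|R(v)|\mid\psi]$. By Lemma~\ref{lem:posterior}, the sets $\Phi(w)$, $w\in U$, are independent.

Let $Z$ be the number of pairs $(x,y)\in U^2$ such that $x,y\in R(v)$ for some $v\in U$. For such a pair, take an arborescence of live edges that is rooted at $v$ and spans $R(v)$. Let $w$ be the last common vertex of its paths to $x$ and to $y$. The paths from $w$ to $x$ and from $w$ to $y$ share only $w$. Each of them is forced to be live by the sets $\Phi(u)$ of its vertices $u\neq w$. Thus the events $x\in R(w)$ and $y\in R(w)$ occur disjointly, and
\[
\E[Z\mid\psi]\le\sum_{w,x,y\in U}\Pr(x\in R(w)\mid\psi)\Pr(y\in R(w)\mid\psi)=\sum_{w\in U}\Delta(w|\psi)^2\le n\sigma^2 .
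\]
If $|S|\le k$, the vertices of $U$ activated by $S$ can be partitioned into at most $k$ parts, each contained in some $R(v)$. The squared sizes of the parts sum to at most $Z$. The Cauchy--Schwarz inequality gives $f(S,\Phi)\le|A_i|+\sqrt{kZ}$.

Put $P=\E[\max_{|S|\le k}f(S,\Phi)]$. By Jensen's inequality, $\E[\sqrt{kZ}\mid\psi]\le\sqrt{kn}\,\sigma$. Averaging over $\psi$, we obtain
\[
P-\E|A_i|\le\sqrt{kn}\;\E[\sigma]=\sqrt{kn}\,\bigl(\E|A_{i+1}|-\E|A_i|\bigr).
\]
Hence $P-\E|A_k|\le(1-1/\sqrt{kn})^kP\le e^{-\sqrt{k/n}}P$. The second inequality of the theorem follows from $P\ge\OPT$ and from $1-e^{-x}\ge(1-1/e)x$ for $x\in[0,1]$.
\end{proof}

\section{Proofs for Toll Circuits}\label{app:toll}
An instance of stochastic satisfiability is a CNF formula with $M$ clauses, each with at most three literals. Its variables $x_1,\dots,x_\nu$ are set in this order. Each variable is either \emph{chosen} by the player, who sees the earlier values, or \emph{random}, in which case it is set by a fair coin.

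\citet{CFLS97} proved that every language in $\PSPACE$ has a debate against a uniformly random opponent whose verifier uses logarithmically many random bits and reads $O(1)$ bits of the debate. Members of the language can be accepted with probability $1$, and non-members are rejected with constant probability. Writing each test of the verifier as $O(1)$ clauses, with auxiliary chosen variables placed last, gives the following form of their result.

\begin{thm}[\citealp{CFLS97}]\label{thm:cfls}
There is a rational constant $c\in(0,1)$ for which it is $\PSPACE$-hard to distinguish between two cases. In the \emph{yes case}, some strategy always satisfies all clauses. In the \emph{no case}, every strategy violates at least $cM$ clauses in expectation.
\end{thm}

We delete unused variables, and we repeat the clause list to make $M$ as large as needed. Let $o_i\ge1$ be the number of clauses that contain $x_i$ or $\bar x_i$. Then $\sum_io_i\le3M$.

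\subsection{A Gap in the Expected Cost}
\begin{lem}\label{lem:base}
In polynomial time one can construct a toll circuit $H_0$ and a number $C\in[3M,9M]$ with the following properties. The circuit has $O(M)$ gates, of which between $24M$ and $31M$ are tolls. Its biases are at least $1/(12M)$, and its sink can always be reached. The minimum expected cost of reaching the sink is $C$ in the yes case and at least $C+cM/10$ in the no case.
\end{lem}

\begin{proof}
A \emph{toll of price $o$} means a path of $o$ tolls whose inner gates feed no other gate. Paying for part of it reveals nothing, so we may assume that it is paid at once. We may also assume that free moves are made as soon as possible. A merge of several gates means a tree of binary merges. Put $\beta=1/(12M)$, and let $p_0$ be the source. The circuit has the following parts.
\begin{itemize}
\item Each variable $x_i$ has two \emph{literal gates} with input $p_{i-1}$, and $p_i$ is their merge. If $x_i$ is chosen, both are tolls of price $o_i$. If $x_i$ is random, the positive literal is a coin of bias $1/2$ and the negative literal is a toll of price $o_i$.
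\item The \emph{main coin} has input $p_\nu$ and bias $3/4$.
\item For each clause, the merge of its literal gates feeds a \emph{clause toll} of price $1$, which feeds a \emph{clause coin} of bias $\beta$.
\item The \emph{fallback} is a toll of price $2/\beta=24M$ with input $p_0$.
\item The sink is the merge of the main coin, the clause coins, and the fallback.
\end{itemize}

We analyze the circuit with a potential. Define $K_r=(1+(1-\beta)^r)/\beta\in[12M,24M]$, so that $K_0=2/\beta$ and $K_r=1+(1-\beta)K_{r-1}$. In a given position, let $r$ be the number of unpaid clause tolls. Let $d\le3M$ be the expected further cost of reaching $p_\nu$ if one always pays for a literal of the first variable $x_i$ for which $p_i$ is unreached. The potential is $0$ once the sink is reached. Otherwise it is $d+K_r/4$ before the main coin is tossed, and $K_r$ after that coin has failed. Its expectation after the initial free moves is
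\[
C=\sum_{x_i\text{ chosen}}o_i+\frac12\sum_{x_i\text{ random}}o_i+\frac{K_M}4\in[3M,9M].
\]
The \emph{regret} of a payment is its price plus the expected change of the potential, including the effect of the free moves that follow. The regrets are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Payment & Regret\\
\midrule
Literal of $x_i$, while $p_i$ is unreached & $0$\\
Second literal of $x_i$ & $o_i$\\
Clause toll, before the main coin is tossed & $3/4-\beta d\ge1/2$\\
Clause toll, after the main coin has failed & $0$\\
Fallback, before the main coin is tossed & $24M-d-K_r/4\ge15M$\\
Fallback, after the main coin has failed & $(1-(1-\beta)^r)/\beta\ge r/2$\\
\bottomrule
\end{tabular}
\end{center}
All regrets are nonnegative. By telescoping, the expected cost of a strategy that plays until it reaches the sink equals $C$ plus its expected total regret.

In the yes case, the player pays for literals according to a satisfying strategy. If the main coin fails, all clause tolls are available. The player tries them in turn and uses the fallback only when $r=0$. The total regret is zero.

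In the no case, fix a deterministic strategy and draw the outcomes of all coins in advance. Let $\mathcal E$ be the event that the main coin and all clause coins fail. It is independent of the literal coins, and $\Pr(\mathcal E)=(1-\beta)^M/4\ge1/5$. Define an assignment as follows. A random variable is true if its coin succeeds. A chosen variable takes the value of the literal that is paid first, and it is false if neither is paid. The coin of $x_i$ is not seen before $p_{i-1}$ is reached. Conditioned on $\mathcal E$, the assignment is therefore produced by a valid strategy for the formula. Its number $X$ of violated clauses satisfies $\E[X\mid\mathcal E]\ge cM$.

On $\mathcal E$, the play ends with the fallback. If this happens before the main coin is tossed, the regret is at least $15M\ge X$. Otherwise, each violated clause either has an unpaid toll, and so is counted in $r$, or contains a second literal that has been paid. The second literal of $x_i$ accounts for at most $o_i$ clauses. In both cases the total regret is at least $X/2$. The expected total regret is thus at least $cM/10$.
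\end{proof}

\subsection{Amplification}
\begin{proof}[Proof of Theorem~\ref{thm:toll}]
Let $H_1$ consist of $M$ copies of $H_0$ in series, and put
\[
a_1=M(C+cM/40),\qquad b_1=M(C+3cM/40).
\]
Then $b_1/a_1\ge1+c/200$. Extend any strategy so that it plays until the sink is reached. The amount paid in a copy before the sink of that copy is reached lies in $[0,31M]$. Consider its conditional mean given the history up to the moment when the source of the copy is reached. In the yes case some strategy makes this mean equal to $C$. In the no case it is always at least $C+cM/10$. The Azuma--Hoeffding inequality gives a number $\delta_1=e^{-\Omega(M)}$ such that, for $i=1$,
\begin{equation}\label{eq:amplify}
\val(H_i,a_1^i)\ge1-\delta_i\ \text{ in the yes case},\qquad
\val(H_i,b_1^i)\le\delta_i\ \text{ in the no case}.
\end{equation}

Let $s=\Theta(M^2)$ be the number of gates of $H_1$. Obtain $H_{i+1}$ from $H_1$ by replacing each toll with a copy of $H_i$. The source of the copy is the input of the toll, and its sink takes the place of the toll. We claim that \eqref{eq:amplify} holds for $i+1$ with $\delta_{i+1}=\delta_1+s\delta_i$.

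In the yes case, follow an optimal strategy for $H_1$. Instead of paying a toll, play its copy of $H_i$ with budget $a_1^i$. A union bound proves the claim.

In the no case, fix a strategy for $H_{i+1}$. Its moves inside one copy form a randomized strategy for $H_i$, since the coins outside the copy can be treated as private randomness. So, except with probability $s\delta_i$, more than $b_1^i$ is paid in every copy whose sink is reached. The strategy also induces a randomized strategy for $H_1$, which pays a toll at the moment when the sink of its copy is reached. Outside the exceptional event, a win in $H_{i+1}$ at cost at most $b_1^{i+1}$ yields a win in $H_1$ at cost at most $b_1$. The latter has probability at most $\delta_1$, which proves the claim.

Finally, choose a constant $\ell\ge1$ with $(1+c/200)^\ell\ge g$. Output $H=H_\ell$, $N=s^\ell$, and $a=\lfloor a_1^\ell\rfloor$. The circuit has at most $N$ gates. Since $1\le a_1\le10M^2$ and $s\ge24M^2$, we have $1\le a\le N$, and all biases are at least $1/N$. Costs are integers and $ga\le b_1^\ell$, so \eqref{eq:amplify} applies to the budgets $a$ and $ga$. For large $M$ we have $N\ge N_0$ and $\delta_\ell\le(s+1)^\ell\delta_1\le N^{-g}$.
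\end{proof}

\section{Proofs for Adaptive Influence Maximization}\label{app:network}
We use the network of Section~\ref{sec:construction}. Asymptotic notation refers to $N\to\infty$ with $J$ fixed. Every vertex counts as an ancestor of itself.

\subsection{Coalescence of Ancestral Lines}
\begin{lem}\label{lem:coal}
Let $B_0,B_1,\dots$ be nonempty sets of size at most $m$. Let each element of $B_d$ independently choose a uniform parent in $B_{d+1}$. Let $X_d$ be the number of elements of $B_d$ that are ancestors of some element of $B_0$.
\begin{enumerate}
\item[(a)] $\Pr(X_d>1)\le me^{-d/m}$.
\item[(b)] If all sets have size exactly $m$, then $\sum_{d\ge0}\E[X_d-1]\le3m\ln m$.
\end{enumerate}
\end{lem}
\begin{proof}
Two distinct lines meet in the next step with probability at least $1/m$. Comparing the line of one element of $B_0$ with each of the others gives (a). For (b), the Bonferroni inequality gives, for $1\le x\le m$,
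\[
\E[X_{d+1}\mid X_d=x]=m\Bigl(1-\bigl(1-\tfrac1m\bigr)^x\Bigr)\le x-\frac1m\binom x2+\frac1{m^2}\binom x3\le x\Bigl(1-\frac{x-1}{3m}\Bigr).
\]
By Jensen's inequality, $\E\ln X_{d+1}\le\E\ln X_d-\E[X_d-1]/(3m)$. Now sum over $d$ and use $X_0=m$ and $X_d\ge1$.
\end{proof}

\subsection{Proof for the Lower Bound of the Optimal Value}\label{app:yes}
\begin{proof}[Proof of Proposition~\ref{prop:yes}]
In each channel, fix a vertex $z_T\in L_T$, and let $z_i\in L_i$ be its ancestor with respect to tentative parents. We call $z_1,\dots,z_T$ the \emph{spine}. A layer $L_i$ is \emph{clean} if all tentative ancestors of its vertices that lie in $L_1\cup\dots\cup L_i$ and off the spine are uncut. We regard $L_0$ as clean. Consider the following events for the channels of phases $1,\dots,J-1$.
\begin{enumerate}
\item[(G1)] In a coin channel, $z_1$ is a tentative ancestor of every vertex of $L_T$.
\item[(G2)] In a toll or merge channel, at most $2\mu T$ spine vertices are cut.
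\item[(G3)] In a toll or merge channel, $L_T$ is clean, and both $L_{i-1}$ and $L_i$ are clean whenever $z_i$ is cut.
\item[(G4)] In a merge channel, every vertex of $L_T$ has a cut tentative ancestor in the channel.
\end{enumerate}
For a given channel, (G1) fails with probability at most $me^{-N}$ by Lemma~\ref{lem:coal}(a). Since $\mu T\ge N$ for tolls and merges, (G2) fails with probability at most $e^{-N/3}$ by the Chernoff bound. The event (G4) fails with probability at most $m(1-\mu)^T\le me^{-N}$.

By Lemma~\ref{lem:coal}(b), the expected number of off-spine tentative ancestors of a layer within its channel is at most $3m\ln m$. A layer of a toll or merge channel is therefore unclean with probability at most $3\mu m\ln m=3N^{-4}\ln m$. This event is independent of whether $z_i$ is cut. So (G3) fails with probability at most
\[
(2\mu T+1)\cdot3N^{-4}\ln m\le9N^{-2}\ln m .
\]
There are at most $JN$ channels, and $m\le N^J$. Hence (G1)--(G4) hold in all of them with probability $1-o(1)$. We describe the policy assuming that they do. In any event it stops when its budget is exhausted.

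\paragraph{Crossing a channel.}
Suppose that the layer $L_0$ of a toll or merge channel is fully active. Let $R$ be the set of vertices of $L_0\cup\dots\cup L_T$ that can be reached from $L_0$, or from the seeds placed in this channel, along live edges between consecutive layers. These vertices are active, and the policy can compute $R$ from its feedback. While $L_T\not\subseteq R$, the policy finds the largest $i$ with $L_{i-1}\subseteq R$ and seeds a vertex of $L_i\setminus R$.

We claim that this rule seeds exactly the cut spine vertices, in order. Suppose that this is true so far, and let $z_i$ be the next cut spine vertex. Then $z_1,\dots,z_{i-1}\in R$ and $z_i,\dots,z_T\notin R$. By (G3), each vertex of $L_{i-1}\cup L_i$ other than $z_i$ is reachable along live edges from $L_0$ or from one of $z_1,\dots,z_{i-1}$. Thus $L_{i-1}\subseteq R$ and $L_i\setminus R=\{z_i\}$, while no later layer is contained in $R$. The rule therefore seeds $z_i$. When no cut spine vertex remains, the whole spine lies in $R$, and so does the clean layer $L_T$. By (G2), the crossing uses at most $2N^2$ seeds for a toll and $2N$ seeds for a merge.

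\paragraph{Playing the circuits.}
The policy seeds the root and then simulates, on each copy of $H$ in turn, a strategy that attains $\val(H,a)$. It maintains the invariant that the output layer of every reached gate is fully active.
\begin{itemize}
\item For a toll, or a merge whose first input is reached, it crosses the channel.
\item For a merge whose second input is reached, all cut vertices of the channel are active. By (G4), the output layer is already fully active.
\item For a coin, (G1) shows that the output layer is fully active if $z_1$ is uncut, and fully inactive otherwise. The policy takes this as the outcome of the toss.
\end{itemize}
The events that $z_1$ is uncut are independent across coin channels and have probabilities $(1-4\xi)q$. Their joint distribution is within total variation distance $4\xi JN=o(1)$ of that of the true coins. So with probability $1-o(1)$, the policy wins all $J-1$ plays and pays at most $a$ tolls in each. The number of seeds is then at most
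\[
1+(J-1)(2N^2\cdot a+2N\cdot N)\le k .
\]
At this point the input layer of phase $J$ is fully active. Each of the more than $N^{2J+1}$ vertices of phase $J$ is reachable from that layer with probability $1-4\xi$, independently of the earlier phases. Thus $\OPT\ge(1-o(1))N^{2J+1}\ge N^{2J}$.
\end{proof}

\subsection{Proof for the Upper Bound of the Optimal Value}\label{app:no}
Assume that $\val(H,ga)\le N^{-g}$. Fix a deterministic policy $\pi$ and an index $j\in\{2,\dots,J\}$. We will bound the expected number of vertices that $\pi$ activates in phase $j$.

Let $W$ be the vertex set of phases $j-1$ and $j$. Let $O$ be the output layer of the source of circuit $j-1$. Every edge that enters $W$ from outside starts in $O$. We condition on $\Phi(w)$ for all $w\notin W$, which does not affect the distribution inside $W$.

\paragraph{An auxiliary process.}
Alongside $\pi$ we maintain a set $A\subseteq O\cup W$ of \emph{marked} vertices and a play of circuit $j-1$. Each unreached toll with a reached input has a \emph{frontier} $F\in\{0,\dots,T-1\}$, and its layers $L_1,\dots,L_F$ are called \emph{exposed}. All other layers in $W$ that belong to unreached gates are \emph{hidden}. In particular, the output layer of an unreached gate is hidden, and so are all layers of phase $j$. The process uses three operations.
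\begin{itemize}
\item \textsc{Reach} a gate. Declare it reached and mark its whole channel. If it is the sink of circuit $j-1$, halt.
\item \textsc{Push} a toll. Mark $L_1,\dots,L_F$ and all vertices of the channel that are reachable from $L_F$ along live edges. If this newly marks a vertex beyond $L_F$, increase $F$ to the largest index of a layer that contains a newly marked vertex. If now $F=T$, declare the toll paid and \textsc{Reach} it.
\item \textsc{Test} a coin of bias $q$. Mark all vertices of the channel that are reachable from $L_0$ along live edges. Let $Y_i$ be the fraction of the previously unmarked vertices of $L_i$ that this marks. The test \emph{leaks} if $Y_T>0$ or $\max_iY_i>1-2\xi$. If it leaks, the toss succeeds. Otherwise, use fresh randomness to let the toss succeed with the probability that makes its overall success probability, given the history before the test, exactly $q$. (Lemma~\ref{lem:test} shows that this is possible.) On success, \textsc{Reach} the coin.
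\end{itemize}
Whenever a gate becomes reached, the untried gates that it feeds become pending. Pending gates are handled in topological order until none is left. For a merge we apply \textsc{Reach}, for a coin we apply \textsc{Test}, and for a toll we set $F=0$ and apply \textsc{Push}.

In round $0$, we mark $O$, declare the source reached, and handle the pending gates. In round $t\in\{1,\dots,k\}$, we look at the $t$-th seed $v$ of $\pi$.
\begin{itemize}
\item If $v\notin W$ or $v$ is marked, we do nothing.
\item If $v$ is unmarked and lies in an exposed layer, we \textsc{Push} its toll and handle the pending gates.
\item If $v$ is unmarked and lies in a hidden layer, the round is \emph{blind}. We mark all vertices of $W$ that are reachable from $v$ along live edges. If this marks more than a $1/(2k)$ fraction of the previously unmarked vertices of some hidden layer, we declare an \emph{accident} and halt.
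\end{itemize}

After each round that does not halt, $A$ contains $O$ and all seeds placed in $W$, and no live edge leads from $A$ to $W\setminus A$. Hence $A$ contains every active vertex of $W$. The feedback of $\pi$, and therefore its next seed, is determined by the states of the edges that leave marked vertices and by the choices on which we have conditioned. So Lemma~\ref{lem:posterior} applies to the unmarked vertices of $W$ at the start of each round. We call these vertices, and the vertices of $O$ in round $0$, \emph{free} for that round.

Within a round, channels are handled in topological order and at most once each. When a channel is handled, its free vertices therefore still have the distribution given by Lemma~\ref{lem:posterior}, which is the following.
\begin{quote}
($\star$) Let $p$ be the cut probability of $L_i$. Let $y$ and $y_*$ be the fractions of free vertices in $L_{i-1}$ and $L_*$. Each free vertex of $L_i$ independently takes one of two options. With probability proportional to $(1-p)y$, its parent is a uniform free vertex of $L_{i-1}$. In a merge channel, with probability proportional to $py_*$, its parent is a uniform free vertex of $L_*$. In the other channels, with probability proportional to $p$, it has no parent.
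\end{quote}

A layer that is still hidden can have gained marks only in blind rounds and in at most one test that did not leak. As long as the process has not halted, every hidden layer thus has an unmarked fraction of at least
\begin{equation}\label{eq:free}
2\xi\Bigl(1-\frac1{2k}\Bigr)^k\ge\xi .
\end{equation}

The next three lemmas analyze a test, a push, and a blind round. Probabilities are conditioned on the history before the step in question. In the first two lemmas, $m=m_{j-1}$ and $\mu=\mu_{j-1}$.

\begin{lem}\label{lem:test}
A test of a coin of bias $q$ leaks with probability at most $q$.
\end{lem}
\begin{proof}
By ($\star$), we have $\E Y_1\le(1-4\xi)q$, and $Y_1,\dots,Y_T$ is a nonnegative martingale. Hence
\[
\Pr\Bigl(\max_iY_i>1-2\xi\Bigr)\le\frac{(1-4\xi)q}{1-2\xi}\le(1-2\xi)q .
\]
By Lemma~\ref{lem:coal}(a), the free vertices of $L_T$ have a common ancestor in $L_1$ except with probability $me^{-N}$. If they do, then $Y_T>0$ implies $Y_T=1$. The leak probability is therefore at most $(1-2\xi)q+me^{-N}$. This is at most $q$ because $\xi q\ge N^{-3}$.
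\end{proof}

\begin{lem}\label{lem:push}
The increase $D$ of the frontier in a push satisfies $\E[e^{\mu D/4}]\le e^3$.
\end{lem}
\begin{proof}
Let $F$ be the frontier before the push. By ($\star$), we may generate the parents of the free vertices beyond $L_F$ as follows. Each is cut independently with probability at least $\mu$. Independently of the cuts, each one beyond $L_{F+1}$ draws a tentative parent uniformly among the free vertices of the preceding layer, which exist by \eqref{eq:free}.

Let $d\ge1$ be an integer with $F+2d\le T$. Except with probability $me^{-d/m}$, the free vertices of $L_{F+2d}$ have a common tentative ancestor $z$ in $L_{F+d}$. If so, $D\ge2d$ requires that the $d$ tentative ancestors of $z$ in $L_{F+1},\dots,L_{F+d}$ are all uncut. Hence
\[
\Pr(D\ge2d)\le e^{-\mu d}+me^{-d/m}.
\]
This also holds trivially if $F+2d>T$. Taking $d=i/\mu$ for an integer $i\ge1$ gives $\Pr(\mu D\ge2i)\le e^{-i}+me^{-iN^4}\le2e^{-i}$. Therefore
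\[
\E[e^{\mu D/4}]\le\sum_{i\ge0}2e^{-i}e^{(i+1)/2}<9<e^3. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:blind}
Let $\rho=1/(\xi m_{j-1})=N^{3-j}$. In a blind round with seed $v$, each free vertex other than $v$ is marked with probability at most $\rho$. An accident occurs with probability at most $8kN^4\rho$.
\end{lem}
\begin{proof}
A free vertex $w\neq v$ is marked exactly when $v$ is an ancestor of $w$. This is impossible if $w$ lies in the layer of $v$. Otherwise, follow the parents from $w$. The line enters the layer of $v$ at most once. If it does, then by ($\star$) it enters at a uniform free vertex. By \eqref{eq:free}, there are at least $\xi m_{j-1}$ such vertices, which proves the first claim.

For a hidden layer, let $Y$ be the fraction of its free vertices that are marked in this round. The first claim gives $\E Y\le\rho$ if the layer does not contain $v$. For the layer of $v$ we have $Y\le\rho$ directly. Now fix the channel of an unreached gate, and write $Y_i$ and $Y_*$ for the fractions in $L_i$ and $L_*$. There are three cases.

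\emph{Case 1: $v$ lies in a layer $L_h$ of this channel.} Nothing is newly marked in the earlier layers or in the input layers. By ($\star$), $Y_h,\dots,Y_T$ is a nonnegative supermartingale, and $Y_h\le\rho$.

\emph{Case 2: $v$ lies elsewhere, and the gate has a reached input.} The gate is then a toll or a failed coin. Its only input layer is already fully marked, so nothing in the channel is newly marked.

\emph{Case 3: $v$ lies elsewhere, and the gate has no reached input.} Its input layers and all its own layers are hidden. Reveal the earlier channels first, and then this channel layer by layer. For a toll or a coin, $Y_0,\dots,Y_T$ is a nonnegative supermartingale with $\E Y_0\le\rho$. For a merge with cut probability $\mu$, ($\star$) and \eqref{eq:free} show that a free vertex takes its parent in $L_*$ with probability
\[
\frac{\mu y_*}{(1-\mu)y+\mu y_*}\le\frac\mu\xi .
\]
The conditional mean of $Y_i$ is thus at most $Y_{i-1}+(\mu/\xi)Y_*$. It follows that $Y_i+(T-i)(\mu/\xi)Y_*$, $i=0,\dots,T$, is a nonnegative supermartingale that dominates $Y_i$. Since $\mu T=N$, its initial mean is at most $(1+N^3)\rho$.

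In every case, the maximal inequality for nonnegative supermartingales shows that some hidden layer of the channel has $Y_i>1/(2k)$ with probability at most $2k(1+N^3)\rho\le4kN^3\rho$. There are at most $2N$ channels in $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
We first bound the probability that the auxiliary process halts. By Lemma~\ref{lem:blind} and \eqref{eq:size}, an accident occurs in some round with probability at most
\[
8k^2N^4\rho\le128J^2N^{13-j}\le N^{14-j}.
\]

There are at most $k+N$ pushes: at most one for each seed, and one for each toll when its input is reached. By Lemma~\ref{lem:push} and Markov's inequality, the sum of $\mu D$ over all pushes exceeds $16(k+N)$ with probability at most $e^{3(k+N)-4(k+N)}\le e^{-N}$. Each paid toll contributes $\mu T=N^2$ to this sum. So, except with probability $e^{-N}$, the number of paid tolls is at most
\[
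\frac{16(k+N)}{N^2}=64Ja+\frac{16}N\le ga .
\]

The payments, tosses, and merges declared by the process form a legal play of $H$. Each toss succeeds with probability exactly its bias, conditioned on everything that precedes it. The process is therefore a randomized strategy for $H$, and it reaches the sink with at most $ga$ payments with probability at most $\val(H,ga)\le N^{-g}$. Altogether, it halts with probability at most $N^{14-j}+e^{-N}+N^{-g}$.

If the process does not halt, every vertex of phase $j$ that $\pi$ activates is marked in a blind round. By Lemma~\ref{lem:blind}, the blind rounds mark at most $k(1+\rho n_j)$ vertices of phase $j$ in expectation. Since $n_j\le N^{2j+7}$, the expected number of active vertices in phase $j$ is at most
\[
n_j\bigl(N^{14-j}+e^{-N}+N^{-g}\bigr)+k(1+\rho n_j)\le2N^{j+21}.
\]
This bound holds for every outcome of the choices outside $W$, and hence unconditionally. The root and phase $1$ contain at most $1+N^9$ vertices. Summing over the phases gives
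\[
\favg(\pi)\le1+N^9+\sum_{j=2}^J2N^{j+21}\le N^{J+22}.
\]
Since $\OPT$ is attained by a deterministic policy, the proposition follows.
\end{proof}

\end{document}
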